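# Falsifying or Verifying Controllers with a Single Robustness Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers are commonly tested in simulation, where a monitor condenses the predicates of a safety specification into one number, the robustness. Ghosh et al. proposed to model each predicate separately instead, while other work has searched for better definitions of robustness. We study what any such definition can achieve. For predicates of Matérn smoothness $\nu>2$ in $d$ dimensions, a tester that sees all predicates needs about $\epsilon^{-d/\nu}$ simulations to falsify or verify at margin $\epsilon$. We prove that if no single predicate suffices for safety, then no continuous, sound robustness with a closed formula falsifies faster than random testing in the worst case. Yet an explicit discontinuous score falsifies with the optimal exponent $d/\nu$, and explicit continuous scores verify with exponents arbitrarily close to it. One closed-form number can be optimal for both tasks if and only if the specification contains no conjunction. Two numbers always suffice.

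## I. Introduction

Before a learned controller is deployed, one wants either to find an environment in which it fails or to certify that none exists. Simulations are expensive, so it matters what the tester learns from each of them. Most tools use the robustness of the specification [2], [3], which evaluates conjunctions as minima and disjunctions as maxima.

Ghosh et al. [1] observed that this function is nonsmooth even when the predicates are smooth. They fit one Gaussian process to each predicate and propagate confidence bounds through the parse tree. Related methods exist for conjunctive requirements [4] and composite objectives [5].

A second line of work keeps a single number and changes its definition. A minimum hides all but one of its arguments, an effect known as masking or shadowing, which is made worse by differences of scale [6]. The proposed remedies include additive semantics [7], arithmetic-geometric means [8], exponentially weighted averages [9] and smooth generalized means [10]. They have been compared through axioms and experiments. The closest impossibility result that we know is that a conjunction operator cannot be sound, idempotent and smooth at once [9]. It does not bound the number of simulations.

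In this paper we ask whether any choice of robustness can replace access to the predicates. The benchmark is the rate $\epsilon^{-d/\nu}$ for optimizing one Matérn function, due to Bull [11]. Our lower bounds hide a failure in a region of constant response, which is a standard device (see, e.g., [11], [12]). The new step is to construct such a region for an arbitrary score. Our algorithm is a generalized binary search [13], [14]. The new step there is to show that a branch-point singularity in the score always leaves an informative query. The main contributions are:

- A tight lower bound showing that continuous, sound robustness semantics do not improve on random testing in the worst case.
- Explicit scalar scores that are optimal for falsification, or arbitrarily close to optimal for verification, for every parse tree.
- A proof that one score cannot do both once the specification contains a conjunction, and that two scores can.

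## II. Problem Statement

Environments are points $w\in\mathbb W=[0,1]^d$. The specification is a known parse tree $\mathcal T$ with $q$ leaves. Each inner node is a min or a max of at least two children, and negations are absorbed into the leaves.

An *instance* $\mu=(\mu_1,\dots,\mu_q)$ assigns a predicate to each leaf. Every $\mu_i$ lies in the unit ball of the reproducing kernel Hilbert space (RKHS) of a fixed Matérn kernel of smoothness $\nu>2$. We write $\varphi=\mathcal T\circ\mu$ and $\varphi^*=\min_{\mathbb W}\varphi$. As in [1], $w$ is a *counterexample* if $\varphi(w)\le0$.

A *score* is a fixed map $S:\mathbb R^q\to\mathbb R^m$. A simulation at $w$ returns $S(\mu(w))$ exactly, together with the verdict, which is "pass" if $\varphi(w)>0$ and "fail" otherwise. The method of [1] corresponds to $S(y)=y$, and the standard robustness to $S=\mathcal T$. A scalar score is *sound* if $S(y)>0$ exactly when $\mathcal T(y)>0$.

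Testers know $S$ and may be adaptive and randomized. We consider two worst-case costs.

- The *falsification cost* $F_S(\epsilon)$ is the least number of simulations within which some tester hits a counterexample with probability at least $2/3$ whenever $\varphi^*\le-\epsilon$.
- The *verification cost* $V_S(\epsilon)$ is the least number with which some tester declares the system safe with probability at least $2/3$ if $\varphi^*\ge\epsilon$, and at most $1/3$ if $\varphi^*\le0$. It is infinite if no such tester exists.

We study these costs as $\epsilon\to0$, with $d$, $\mathcal T$ and the kernel fixed.

## III. Background

### A. Safety Specifications

A *clause* is a set of leaves reached from the root by following one child of each min node and all children of each max node. Induction on the tree gives
$$\mathcal T(y)=\min_{\text{clauses }C}\ \max_{i\in C}y_i. \tag{1}$$
It also shows that $\mathcal T(y)>0$ if, for some clause $C$, all leaves outside $C$ and at least one leaf in $C$ are positive. Let $k$ be the largest size of a clause, and put
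$$\kappa=\min(k-1,d).$$

### B. Matérn Predicates

The RKHS is the Sobolev space $H^{\nu+d/2}(\mathbb W)$ with an equivalent norm [15]. Let $r_0=\lceil\nu+d/2\rceil$. We use three standard consequences.

- The unit ball is bounded in $C^s$ for every $s<\nu$.
- The unit ball contains all functions of $C^{r_0}$ norm at most some $a_0>0$.
- If $\psi$ is supported in a fixed ball and $h$ is bounded, then $\psi((\cdot-u)/h)$ has RKHS norm $O(h^{-\nu}\|\psi\|_{C^{r_0}})$.

### C. Tame Scores

An arbitrary scalar score could interleave the digits of all predicates, so lower bounds require some restriction. We call a score *tame* if it is definable in an o-minimal expansion of the real field [16]. By Wilkie's theorem [17], this includes every finite expression built from constants, arithmetic, real powers, exp, log, min, max and case distinctions. Tame scores may be discontinuous.

We use the following facts.

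**(O1) Monotonicity** [16, Ch. 3]. A definable function on an interval is, on each of finitely many open subintervals that omit only finitely many points, continuous and either constant or strictly monotone.

**(O2) Cell decomposition** [16, Chs. 3, 7]. Definable sets are measurable and have null boundary. Consider finitely many definable functions on $(0,a)\times Z$, with $Z$ open, and an integer $r$. Up to a null set, $Z$ is a finite union of open definable pieces with the following property. Each point of a piece has a neighborhood $B$ and a $t_0>0$ such that the functions are $C^r$ on $(0,t_0)\times B$, with signs that depend only on the piece.

**(O3) Sampling** [18], [19]. A definable family of sets has finite VC dimension. Hence there is a $J$, depending only on the family, such that every nonempty finite set has a sample of size $J$, with repetitions, that reproduces the relative frequency of each member of the family to within $1/4$.

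**(O4) Parametrization** (Yomdin and Gromov; in this form Pila and Wilkie [20]). For a definable family of $e$-dimensional subsets of $[-1,1]^n$ and an integer $r$, there is an $L$ such that each member is the union of the images of at most $L$ definable $C^r$ maps on $(0,1)^e$, all of whose derivatives up to order $r$ are bounded by $L$.

## IV. Active Testing with Power Means

**Definition 1 (Power-mean robustness).** For $p\ne0$ let
$$m_i(y)=\max(y_i,\mathcal T(y)),\qquad H_p(y)=\sum_{i=1}^q|m_i(y)|^p,$$
where for $p<0$ we use $H_p$ only when $\mathcal T(y)>0$. Define
$$\rho_p(y)=\begin{cases}(H_p(y)/q)^{1/p}&\text{if }\mathcal T(y)>0,\\ \mathcal T(y)&\text{otherwise.}\end{cases}$$

Every $\rho_p$ is tame, sound, monotone and positively homogeneous, and takes $O(q)$ operations to evaluate. For $p<0$ it is continuous, and $\mathcal T\le\rho_p\le q^{1/|p|}\mathcal T$ wherever $\mathcal T>0$. For $p>0$ it jumps at the boundary of the safe set if the tree has a min node. If the tree has no min node, then $\rho_p=\mathcal T$.

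The idea is as follows. A predicate that approaches zero like $t^n$ contributes $t^{pn}$ to $H_p$. If $p$ is negative or irrational, this term is not a polynomial. Other such terms cannot cancel it, because all have positive coefficients. The remaining predicates cannot cancel it either, because their contributions are almost polynomial.

Algorithm 1 uses a level $\lambda\in\{0,\epsilon\}$ and one of three alarm rules.

| Task | Score | $\lambda$ | Alarm at $w$ if |
|---|---|---|---|
| Falsify | $\rho_p$ or $(\mathcal T,H_p)$, $0<p<1$ | $0$ | $\varphi(w)\le0$ |
| Verify | $(\mathcal T,H_p)$, $0<p<1$ | $\epsilon$ | $\varphi(w)<\epsilon$ |
| Verify | $\rho_{-\beta}$, $\beta=-p>0$ | $\epsilon$ | $\rho_{-\beta}(\mu(w))<q^{1/\beta}\epsilon$ |

In each case, a simulation without alarm has $\varphi(w)\ge\lambda$ and reveals $H_p(\mu(w))$.

We divide $\mathbb W$ into cubes of side $h$. On each cube $Q$ we keep a finite list of *models*, which are $q$-tuples $P$ of polynomials, such that every instance is within $\delta$ of some model on $Q$. A model is *dangerous* if $\mathcal T(P(w))\le\lambda-\epsilon+\delta$ for some $w\in Q$. It *fits* a pair $(w,y)\in Q\times\mathbb R$ if
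$$\mathcal T(P(w))\ge\lambda-\delta\quad\text{and}\quad|H_p(P(w))-y|\le\Delta.$$
The list and the parameters $h,\delta,\Delta$ are specified in the appendix.

**Algorithm 1: Active testing with a power mean**

1. For each cube $Q$, let $D$ be its set of dangerous models, and repeat steps 2–4 until $D$ is empty.
2. Choose $w\in Q$ that minimizes $\max_y\#\{P\in D:P\text{ fits }(w,y)\}$.
3. Simulate $w$. If there is an alarm, stop and return $w$.
4. Delete from $D$ all models that do not fit $(w,H_p(\mu(w)))$.
5. After the last cube, return "$\varphi^*>\lambda-\epsilon$".

### A. Theoretical Results

Every score, including the full predicate vector, has $F_S(\epsilon),V_S(\epsilon)=\Omega(\epsilon^{-d/\nu})$ by the bump argument of [11], which we recall in the appendix. We call a score *optimal* for a task if its cost is $\epsilon^{-d/\nu+o(1)}$.

By *random testing* we mean independent simulations in which each coordinate is independently $0$, $1$ or uniform on $[0,1]$, each with probability $1/3$. Mixing extreme and uniform values is a familiar baseline [21]. Random testing ignores the score.

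**Theorem 1.** *Suppose that every leaf of $\mathcal T$ has a min node among its ancestors. Then every tame, continuous, sound scalar score has*
$$F_S(\epsilon)=\Theta\big(\epsilon^{-(d+\kappa)/2}\big),$$
*with constants that do not depend on $S$. Random testing attains this rate.*

The hypothesis says that no single predicate suffices for safety. It holds whenever the root is a conjunction. The theorem covers the standard robustness and the semantics of [7], [9] and [10]. Its exponent does not improve with smoothness, and it equals $d$ once some clause has more than $d$ leaves.

The picture changes if we drop continuity, or if the task is verification.

**Theorem 2.** *Let $\mathcal T$ be any parse tree, let $p\in(0,1)$ be irrational, and let $\beta>0$.*

*(a) The scalar score $\rho_p$ is optimal for falsification.*

*(b) The continuous pair $(\mathcal T,H_p)$ is optimal for both tasks.*

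*(c) The continuous scalar score $\rho_{-\beta}$ has*
$$V_{\rho_{-\beta}}(\epsilon)\le\epsilon^{-d(1+\beta)/(\nu+\beta)+o(1)}.$$
*If $\mathcal T$ is a conjunction of $q\ge2$ leaves, then $V_{\rho_{-\beta}}(\epsilon)=\epsilon^{-d(1+\beta)/(\nu+2\beta)+o(1)}$.*

*All upper bounds are attained by deterministic testers that make no errors.*

The exponents in (c) tend to $d/\nu$ as $\beta\to0$. One number is therefore essentially as good as the whole parse tree for either task alone. It cannot be the same number.

**Theorem 3.** *Suppose that $\mathcal T$ has a min node, and let $S$ be any tame scalar score. Then $V_S(\epsilon)=\infty$ for all small $\epsilon$, or $F_S(\epsilon)=\Omega(\epsilon^{-d/2})$. The second alternative holds if $S$ is continuous and sound.*

**Corollary 1.** *The least number of real outputs of a tame score that is optimal for both tasks is one if $\mathcal T$ has no min node, and two otherwise.*

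Indeed, without min nodes $H_p=q|\mathcal T|^p$, so Theorem 2(b) applies to the standard robustness itself. Otherwise we combine Theorems 2(b) and 3, using $\nu>2$.

## V. Evaluation

We evaluate the scores through their exponents and report no experiments. For a conjunction of $q\ge2$ predicates, the following exponents of $1/\epsilon$ are exact.

| Score | Falsification | Verification |
|---|---|---|
| Standard robustness | $d/2$ | $d/2$ (Remark 1) |
| Additive semantics [7], equal to $\rho_{-1}/q$ on passes | $d/2$ | $2d/(\nu+2)$ |
| $\rho_{-\beta}$ | $d/2$ | $d(1+\beta)/(\nu+2\beta)$ |
| $\rho_p$, irrational $p\in(0,1)$ | $d/\nu$ | impossible |
| $(\mathcal T,H_p)$, or all predicates | $d/\nu$ | $d/\nu$ |

The case studies of [1] fall on both sides of Corollary 1. The sine and cosine example and the reacher use pure disjunctions. For these trees the standard robustness already attains the optimal exponent, although it is nonsmooth. The mountain car uses $\mu_1\vee(\mu_2\wedge\mu_3)$. For this tree no tame, continuous, sound robustness matches access to the predicates, whatever optimizer is used.

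These are worst-case statements about information. The lower bounds let each leaf have its own predicate, and the hard instances of Theorem 1 contain predicates that are positive but very small. Some such feature is necessary, since Algorithm 1 with $\rho_{-\beta}$ quickly finds a near-violation whenever a violation exists. The upper bounds concern noise-free simulators and have large constants. They do not assert that directly minimizing $\rho_p$ is a good heuristic.

## VI. Conclusion

Once a specification contains a conjunction, no tame scalar robustness can replace its predicates for both falsification and verification. Each task alone can be done with one number, and both can be done with two. Efficient versions of Algorithm 1, and the dependence of the costs on the size of the tree, remain open.

## Appendix: Proofs

Throughout, $\epsilon$ is sufficiently small, and $c$ denotes positive constants that do not depend on $\epsilon$.

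### A. Continuous Scores

**Lemma 1.** *Let $N\subset\mathbb R^d$ have volume $v$. Suppose that there are instances $\mu^u$, $u\in\mathbb W$, that all return the same passing answer at every $w\notin u+N$.*

*(i) If they all have $\varphi^*\le-\epsilon$, then $F_S(\epsilon)\ge2/(3v)$.*

*(ii) If they all have $\varphi^*\le0$, and some instance with $\varphi^*\ge\epsilon$ returns that answer everywhere, then $V_S(\epsilon)\ge1/(3v)$, where $1/0=\infty$.*

*Proof.* Fix the tester's random seed, and let $w_1,\dots,w_n$ be its queries when it always receives this answer. For uniform $u$, some $w_i$ lies in $u+N$ with probability at most $nv$. Otherwise its run on $\mu^u$ is the same run. Averaging over the seed gives both claims. ∎

For example, let all predicates equal $\epsilon-2\epsilon\psi((w-u)/h)$, where $\psi$ is a smooth bump with $\psi(0)=1$ and $h$ is a large multiple of $\epsilon^{1/\nu}$. Lemma 1 gives $F_S,V_S=\Omega(\epsilon^{-d/\nu})$ for every score.

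The next lemma shows that one very small predicate can absorb all the variation that the others cause in the score.

**Lemma 2.** *Let $a>0$, $0\le\kappa\le d$ and $Z=\{z\in(-a,a)^{\kappa+1}:\max_jz_j>0\}$. Let $G:(0,a)\times Z\to\mathbb R$ be definable. Suppose that, for each $z$, $G(y,z)$ is positive for small $y$ and tends to $0$ as $y\downarrow0$.*

*Then there are $\tau>0$, functions $y,z_0,\dots,z_\kappa$ on $[-1,1]^d$ of $C^{r_0}$ norm less than $a$, and a set $N$ of volume $O(\epsilon^{(d+\kappa)/2})$, such that $\max_jz_j(0)\le-\epsilon$ and*
$$y(x)>0,\qquad z(x)\in Z,\qquad G(y(x),z(x))=\tau\qquad\text{for }x\notin N.$$
*The implied constant and the range of $\epsilon$ depend only on $a$ and $d$.*

*Proof.* **Step 1: flat level sets.** Define
$$f(\tau,z)=\inf\big(\{y\in(0,a):G(y,z)\ge\tau\}\cup\{a\}\big).$$
By (O1), $G(\cdot,z)$ is continuous and strictly increasing near $0$. Hence, for each $z$, we have $f(\tau,z)\to0$ as $\tau\downarrow0$, and for small $\tau$,
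$$f(\tau,z)>0,\qquad G(f(\tau,z),z)=\tau. \tag{2}$$

Let $E(\tau,z)$ be any definable function that tends to $0$ pointwise on an open set. By (O2), near almost every $z$ and for small $\tau$, it is $C^1$ and monotone in $\tau$. By Dini's theorem, the convergence is locally uniform there.

Moreover, $\partial_{z_j}E\to0$ for almost every $z$. The limit exists in $[-\infty,\infty]$ by (O1). If it were nonzero on a set of positive measure, then, after a change of sign, it would exceed some $\gamma>0$ on such a set. By (O2), we would have $\partial_{z_j}E>\gamma$ on a box $(0,\tau_0)\times B$ where $E$ is $C^1$. Integrating along $z_j$ contradicts $E\to0$.

Apply this repeatedly to $f$ and its derivatives, and apply (O2) to (2). We obtain an open set $Z'\subset Z$ of full measure such that, near every compact subset of $Z'$, (2) holds for all small $\tau$ and $f(\tau,\cdot)\to0$ in $C^{r_0}$.

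**Step 2: the failure region.** For $b=a/(4d)$ and $e\in[\epsilon,2\epsilon]^{\kappa+1}$, put
$$z_j(x)=bx_j-e_j\quad(1\le j\le\kappa),\qquad z_0(x)=b\sum_{j>\kappa}x_j^2-b\sum_{j=1}^{\kappa}x_j-e_0.$$
These functions have $C^{r_0}$ norm less than $a$. If $\max_jz_j(x)\le0$, then $|x_j|=O(\epsilon)$ for $j\le\kappa$ and $|x_j|=O(\sqrt\epsilon)$ for $j>\kappa$.

By Fubini's theorem, we can choose $e$ so that $\{x:z(x)\in Z\setminus Z'\}$ is null. The compact set $N_0=\{x\in[-1,1]^d:z(x)\notin Z'\}$ then has volume $O(\epsilon^{(d+\kappa)/2})$, and so does some open set $N\supset N_0$.

Choose a smooth $\chi$ that vanishes near $N_0$ and equals $1$ outside $N$, and set
$$y(x)=\chi(x)f(\tau,z(x)).$$
The map $z$ sends $[-1,1]^d\cap\operatorname{supp}\chi$ to a compact subset of $Z'$. Since $\chi$ does not depend on $\tau$, Step 1 shows that $y$ has all the required properties for small $\tau$. ∎

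*Proof of Theorem 1.* **Lower bound.** Take a clause $C$ of size $k$. Give $\kappa+1$ of its leaves the values $z_0,\dots,z_\kappa$, its other leaves the value $z_0$, and all leaves outside $C$ the value $y$. Let $G(y,z)$ be the resulting score.

If $y>0$ and $\max_jz_j>0$, then $\mathcal T>0$, so $G>0$. The tree is the maximum of its topmost min nodes, and each of them has a child with no leaf in $C$. Thus $y=0$ gives $\mathcal T\le0$ and $G\le0$. By continuity, Lemma 2 applies with $a=a_0$.

Substituting $x=w-u$ gives instances $\mu^u$ that return a pass with score $\tau$ outside $u+N$. By (1), $\varphi(u)\le-\epsilon$. Lemma 1(i) gives the bound.

**Upper bound.** Random testing selects each face of $\mathbb W$, including $\mathbb W$ and its vertices, with probability $3^{-d}$, and samples it uniformly. Let $g=\max_{j\in C}\mu_j$ for a clause $C$. By (1), it suffices to prove the following: if $\min_Eg\le-\epsilon$ on a face $E$, then $\{g\le0\}$ has relative measure at least $c\epsilon^{(d+\kappa)/2}$ in some face of $E$.

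We use induction on $d'=\dim E$, the case $d'=0$ being trivial. Let $w^*$ minimize $g$ on $E$. If it lies on the relative boundary, we apply induction. Otherwise the gradients of the $\mu_j$, $j\in C$, along $E$ at $w^*$ are linearly dependent, since if they were independent some direction would decrease all of them. They therefore span a space of dimension $e\le\kappa$.

Let $\Pi$ be a box centered at $w^*$ in the affine hull of $E$, with sides $c\epsilon$ in this space and $c\sqrt\epsilon$ orthogonal to it. Taylor's theorem gives $g\le-\epsilon/2$ on $\Pi\cap E$. If $\Pi\subset E$, its volume $\Omega(\epsilon^{(d'+e)/2})$ proves the claim. Otherwise $\Pi$ meets the boundary of $E$, and we apply induction with $\epsilon/2$. ∎

### B. Power Means

In this section $p$ is either irrational in $(0,1)$ or negative. In the second case $\lambda=\epsilon$.

Fix a non-integer $s\in(2,\nu)$ and $\eta\in(0,1)$. The models on a cube $Q$ are the tuples of polynomials of degree at most $\lfloor s\rfloor$ whose coefficients, expanded at the center of $Q$, are multiples of $h^s$ bounded by a suitable constant. There are $h^{-O(1)}$ of them. Rounding Taylor polynomials shows that every instance is within $\delta=K_0h^s$ of some model $P^*$ on $Q$, for a constant $K_0$.

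By (1), a dangerous model has a clause $C$ and a point $w_P\in Q$ with
$$P_j(w_P)\le\lambda-\epsilon+\delta\qquad(j\in C). \tag{3}$$
For $p<0$, we fix $\ell\in\{1,2\}$ and a large constant $K_1$, and count a model as dangerous only if some such clause also satisfies
$$P_j\le K_1h^\ell\text{ on }Q\qquad(j\in C). \tag{4}$$
For $\ell=1$ this follows from (3), because the models are uniformly Lipschitz. We use $\ell=2$ only for pure conjunctions.

We choose $h$ with $1/h$ an integer, and define $\Delta$ and an amplitude $A$, as follows:
$$\begin{aligned}p>0:&\quad h\asymp\epsilon^{(1+\eta)/s},&&\Delta=q\delta^p,&&A=\epsilon^p,\\ p<0:&\quad h\asymp\epsilon^{(1+|p|+\eta)/(s+\ell|p|)},&&\Delta=q|p|(\epsilon/2)^{p-1}\delta,&&A=h^{\ell p}.\end{aligned}$$
In both cases $\delta=o(\epsilon)$ and $\Delta=o(A)$. Each $m_i$ is $1$-Lipschitz in the maximum norm, so
$$\|y-y'\|_\infty\le\delta\implies|H_p(y)-H_p(y')|\le\Delta, \tag{5}$$
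provided, for $p<0$, that $\mathcal T(y),\mathcal T(y')\ge\epsilon/2$.

We first show that the score cannot look like a polynomial along a curve that leaves a failure.

**Lemma 3.** *Fix an integer $r\ge2$ and a constant $K$. Let $g=(g_1,\dots,g_q)$ and $R$ be univariate polynomials of degree less than $r$, with $|g_i(0)|\le K$. Let $C$ be a clause with $g_j(0)\le\lambda-3\epsilon/4$ for $j\in C$. If $p<0$, assume also that $g_j\le Kh^\ell$ on $[0,\epsilon^\eta]$ for $j\in C$.*

*Then $[\epsilon^{2\eta},\epsilon^\eta]$ contains an interval of length $c\epsilon^{2\eta}$, at every point of which*
$$\mathcal T(g(t))<\lambda-\epsilon/4\qquad\text{or}\qquad|H_p(g(t))-R(t)|\ge cA.$$
*The constant $c$ and the range of $\epsilon$ do not depend on $g$ or $R$.*

*Proof.* **Step 1: a scale at which all polynomials are almost monomials.** Put $M=q^2r^2$ and $\Lambda=\epsilon^{-\eta/(4M)}$. Consider two distinct nonzero monomials of one of the polynomials $g_i$ or $g_i-g_j$. The ratio of their absolute values lies in $[1/\Lambda,\Lambda]$ only when $\log t$ lies in an interval of length at most $2\log\Lambda$.

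There are at most $M$ such intervals, so they cover at most half of $[\log\epsilon^{2\eta},\log\epsilon^\eta]$. Hence some $[b,2b]\subset[\epsilon^{2\eta},\epsilon^\eta]$ avoids them all.

On $[b,2b]$, each of these polynomials is either identically zero or has a fixed dominant monomial, and hence a constant sign. The order of the $g_i$ is therefore constant, and each $m_i(g)$ equals a fixed polynomial $g_{\pi(i)}$ there. For $x\in[1,2]$, write
$$g_j(bx)=\alpha_jx^{n_j}(1+e_j(x)),\qquad|e_j(x)|\le r/\Lambda,$$
with $\alpha_j=n_j=e_j=0$ if $g_j=0$. If $n_j=0$, then $\alpha_j=g_j(0)$ and $e_j$ is a polynomial of degree less than $r$.

**Step 2: a singular term is present.** We may assume that $\mathcal T(g(t_0))\ge\lambda-\epsilon/4$ for some $t_0\in[b,2b]$, since otherwise we are done. For $p<0$, constancy of signs then gives $\mathcal T(g)>0$ throughout $[b,2b]$.

By (1), some $j\in C$ has $g_j(t_0)\ge\mathcal T(g(t_0))$, so we may take $\pi(j)=j$. We have
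$$g_j(0)\le\lambda-3\epsilon/4,\qquad g_j(t_0)\ge\lambda-\epsilon/4.$$
For $\lambda\in\{0,\epsilon\}$ this is incompatible with $g_j(t_0)=g_j(0)(1+o(1))$. Hence $n_j\ge1$.

The difference $g_j(t_0)-g_j(0)\ge\epsilon/2$ is a sum of fewer than $r$ monomials, each at most $2^r|\alpha_j|$ in absolute value. Thus $|\alpha_j|\ge c\epsilon$. For $p<0$ we also have $|\alpha_j|\le2g_j(t_0)\le2Kh^\ell$. In both cases $|\alpha_j|^p\ge cA$.

For $1\le n<r$, let $a_n$ be the sum of $|\alpha_{\pi(i)}|^p$ over all $i$ with $n_{\pi(i)}=n$. Then $\bar a=\sum_na_n\ge cA$. The corresponding terms of $H_p(g(bx))$ add up to
$$\sum_{n=1}^{r-1}a_nx^{pn}+O(\bar a/\Lambda).$$

**Step 3: the other terms are almost polynomial.** Each remaining term has the form $|\alpha|^p(1+e(x))^p$, with $e$ a polynomial. If $p>0$, then $|\alpha|\le K$. If $p<0$, then $|\alpha|\ge\epsilon/2$, because $m_i(g(t_0))\ge3\epsilon/4$. In both cases $|\alpha|^p=O(\epsilon^{-|p|}A)$.

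Fix an integer $n_0\ge1$ with $\Lambda^{-n_0}=o(\epsilon^{|p|})$. Truncating the binomial series after $n_0$ terms approximates each remaining term to within $o(A)$. Therefore
$$H_p(g(bx))-R(bx)=f(x)+o(\bar a),$$
where $f$ is the sum of $\sum_na_nx^{pn}$ and a polynomial of degree less than $rn_0$.

Since $p$ is negative or irrational, the exponents $p,2p,\dots,(r-1)p$ and $0,1,\dots,rn_0-1$ are distinct. The corresponding powers are linearly independent on $[1,2]$, and their span does not depend on $\epsilon$. Equivalence of norms on this span gives $\|f\|_\infty\ge c\bar a$ and $\|f'\|_\infty=O(\|f\|_\infty)$. Hence $|f|\ge c\bar a/2$ on an interval of length bounded below by a constant. Rescaling by $b$ finishes the proof. ∎

We now show that an informative query always exists.

**Lemma 4.** *For every nonempty set $D$ of dangerous models on $Q$ there is a $w\in Q$ such that, for every $y$, at least a fraction $c\epsilon^{2\eta d}$ of $D$ does not fit $(w,y)$.*

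*Proof.* Suppose that for every $w\in Q$ there is a $y(w)$ such that all but a fraction $\theta\le1/8$ of $D$ fits $(w,y(w))$. We show that $\theta\ge c\epsilon^{2\eta d}$.

**Step 1: smooth charts for the majority prediction.** The sets $\{P:P\text{ fits }(w,y)\}$ belong to one definable family, in which $Q,\lambda,\delta,\Delta$ are further parameters. By (O3), there are $P^1,\dots,P^J\in D$, with $J=O(1)$, such that for every $w$ more than half of them fit $(w,y(w))$. Define
$$\hat y(w)=\inf\{y:\text{more than half of }P^1,\dots,P^J\text{ fit }(w,y)\}.$$
Any two majorities intersect, so $|\hat y(w)-y(w)|\le2\Delta$. Also $|\hat y|\le Y$ for some $Y=O(\epsilon^{-|p|}A)$.

Fix $r$ so large that $\epsilon^{\eta r}=o(\delta)$ and $Y\epsilon^{\eta r}=o(\Delta)$. The graph of $\hat y/Y$ belongs to a definable family that does not depend on $\epsilon$, $Q$ or $D$. By (O4), $Q$ is covered by $L=O(1)$ charts $\sigma:(0,1)^d\to Q$ for which $\sigma$ and $\hat y\circ\sigma/Y$ have bounded derivatives up to order $r$.

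**Step 2: each dangerous model dissents on a large set.** Let $P\in D$. Choose a chart $\sigma$ and a point $u$ with $\sigma(u)=w_P$. Let $U_P$ be the set of $u'\in(0,1)^d$ for which $w=\sigma(u')$ satisfies
$$\mathcal T(P(w))<\lambda-\delta\quad\text{or}\quad|H_p(P(w))-\hat y(w)|>3\Delta.$$
This set is measurable, and at such points $P$ does not fit $(w,y(w))$.

For all unit vectors $v$ in a suitable orthant, $u+tv\in(0,1)^d$ for $0\le t<1/2$. Let $g$ and $R$ be the Taylor polynomials of degree $r-1$ at $t=0$ of $P(\sigma(u+tv))$ and $\hat y(\sigma(u+tv))$. For $t\le\epsilon^\eta$, their errors are at most $\delta$ and $\Delta$, respectively. By (3) and (4), Lemma 3 applies to them.

If $t\le\epsilon^\eta$ and $u+tv\notin U_P$, then, using (5),
$$\mathcal T(g(t))\ge\lambda-2\delta,\qquad|H_p(g(t))-R(t)|\le5\Delta=o(A).$$
Hence $u+tv\in U_P$ throughout the interval given by Lemma 3. On this interval $t\ge\epsilon^{2\eta}$, so polar coordinates give $\operatorname{vol}U_P\ge c\epsilon^{2\eta d}$.

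**Step 3: averaging.** Some chart $\sigma$ was chosen for at least $|D|/L$ models. Some $u'$ therefore lies in $U_P$ for at least $c\epsilon^{2\eta d}|D|/L$ of these models. At $w=\sigma(u')$, this gives $\theta\ge c\epsilon^{2\eta d}/L$. ∎

*Proof of Theorem 2.* **Upper bounds.** Take $\ell=1$. By (5), $P^*$ fits every observation that raises no alarm. If $\varphi\le\lambda-\epsilon$ somewhere in $Q$, then $P^*$ is dangerous, so $D$ never becomes empty. The statement returned in step 5 is therefore always true.

By Lemma 4, each simulation without alarm removes a fraction $c\epsilon^{2\eta d}$ of $D$. The algorithm thus stops after
$$O\big(h^{-d}\epsilon^{-2\eta d}\log(1/\epsilon)\big)$$
simulations.

Under the first alarm rule, $\varphi^*\le-\epsilon$ forces an alarm, which is a counterexample. Under the other two rules, step 5 certifies $\varphi^*>0$, and no alarm occurs if $\varphi^*\ge\epsilon$ or $\varphi^*\ge q^{1/\beta}\epsilon$, respectively. Letting $s\uparrow\nu$ and $\eta\downarrow0$ proves (a), (b) and the first bound in (c).

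For a pure conjunction, take $\ell=2$. Simulate the vertices of $\mathbb W$, and run the algorithm on every face of positive dimension. Suppose that $\min\mu_j\le0$. If the minimum is attained at a vertex, that vertex raises an alarm. Otherwise it is attained in the relative interior of a face, along which the gradient vanishes. Then $\mu_j\le O(h^2)$ on a cube of that face containing the minimizer, so $P^*$ satisfies (3) and (4) with $C=\{j\}$. The same argument now gives the exponent $d(1+\beta)/(\nu+2\beta)$.

**Matching lower bound for conjunctions.** Fix a small $a>0$, and set $\mu_i=a$ for $i\ge3$. The safe instance has $\mu_1=\mu_2=\epsilon$.

Let $b=K\epsilon^{(1+\beta)/(\nu+2\beta)}$, and note that $\epsilon=o(b^2)$ because $\nu>2$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, with $\chi(x)=0$ for $|x|\le1/2$ and $\chi(x)=1$ for $|x|\ge1$. With $x=w-u$, put
$$\mu_2=a|x|^2,\qquad\mu_1=\epsilon\Big(2-\chi(x/b)\big(\epsilon/(a|x|^2)\big)^\beta\Big)^{-1/\beta}.$$
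Then $\varphi(u)=0$. For $|x|\ge b$, the verdict is a pass and $\mu_1^{-\beta}+\mu_2^{-\beta}=2\epsilon^{-\beta}$, exactly as in the safe instance.

Split $\mu_1-2^{-1/\beta}\epsilon$ by a smooth dyadic partition of unity into pieces supported where $|x|\asymp2^jb$, $j\ge0$. Rescaled to unit size, the $j$th piece has $C^{r_0}$ norm $O(\epsilon^{1+\beta}(2^jb)^{-2\beta})$. The RKHS norm of $\mu_1$ is therefore at most
$$O(\epsilon)+\sum_{j\ge0}O\big(\epsilon^{1+\beta}(2^jb)^{-2\beta-\nu}\big)=O(\epsilon+K^{-2\beta-\nu}),$$
which is less than $1$ for large $K$. Lemma 1(ii) gives $V_{\rho_{-\beta}}(\epsilon)=\Omega(b^{-d})$. ∎

**Remark 1.** For the standard robustness of a conjunction, the choice $\mu_1=\epsilon$, $\mu_2=a|w-u|^2$ gives $V_{\mathcal T}(\epsilon)=\Omega(\epsilon^{-d/2})$. Conversely, if $\varphi\ge\epsilon$ on a grid of spacing $c\sqrt\epsilon$, then multilinear interpolation shows that every $\mu_i$ is positive on $\mathbb W$.

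**Remark 2.** The upper bounds do not rely on infinite precision. If $H_p$ is reported with error at most $\Delta$, we double the tolerance in the definition of fitting, which changes only constants. Thus $O(\log(1/\epsilon))$ bits per simulation suffice.

### C. One Score for Both Tasks

*Proof of Theorem 3.* Choose two leaves whose lowest common ancestor is a min node, and give them the values $y$ and $z$. Consider the subtrees that branch off their paths to the root. Give all leaves of such a subtree the value $a_0$ if its parent is a min node, and $-a_0$ otherwise. Then $\mathcal T=\min(y,z)$ for $|y|,|z|\le a_0$.

Let $G(y,z)$ be the resulting score. Composing with $t\mapsto t/(1+|t|)$, we may assume that $G$ is bounded. By (O1), $G_0(z)=\lim_{y\downarrow0}G(y,z)$ exists. By (O1) and (O2), there is an $a\in(0,a_0)$ with two properties:

- On $(0,a)$, the function $G_0$ is constant or strictly monotone.
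- Each $z\in(0,a)$ has a neighborhood $B$ and a $y_0>0$ such that, on $(0,y_0)\times B$, the function $G$ is continuous and $G-G_0$ has a fixed sign. This sign does not depend on $z$.

**Case 1: $G_0$ is constant and the sign is nonzero.** This is the case whenever $S$ is continuous and sound. Apply Lemma 2 with $\kappa=0$ to $\pm(G-G_0)$, and then Lemma 1(i). We obtain $F_S(\epsilon)=\Omega(\epsilon^{-d/2})$.

**Case 2: the sign is zero or $G_0$ is strictly monotone.** We claim that $G$ is constant on a definable curve
$$\{(y,z(y)):0<y<y_1\}\subset(0,a)^2.$$
If the sign is zero, take $z(y)$ constant. Otherwise choose an interval $[z_1,z_2]\subset(0,a)$ inside one neighborhood $B$, and a level $\tau$ strictly between $G_0(z_1)$ and $G_0(z_2)$. For small $y$, the intermediate value theorem gives a solution of $G(y,z)=\tau$ in $[z_1,z_2]$. Let $z(y)$ be the least one.

Apply (O4) to this curve with $r=r_0+1$. Each chart extends to a $C^{r_0}$ map on $[0,1]$. For one of the charts $\gamma$, the first coordinate has infimum $0$. It is positive on $(0,1)$, so it vanishes at an endpoint, which we may take to be $0$.

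For small $b>0$, the predicates
$$(y,z)(w)=\gamma(b|w-u|^2)$$
have $C^{r_0}$ norm at most $a_0$. They violate the specification at $u$, and return one fixed passing answer everywhere else. The constant instance $(y,z)=\gamma(1/2)$ returns that answer everywhere and has some margin $\epsilon_0>0$. Lemma 1(ii) with $N=\{0\}$ gives $V_S(\epsilon)=\infty$ for all $\epsilon\le\epsilon_0$. ∎
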